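\documentclass[a4paper,12pt]{amsart}
\usepackage{amsmath,amssymb,natbib}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\RSS}{RSS}

\begin{document}

\title[Data integration with overlapping samples]{Data integration with overlapping samples: exact thresholds for variable selection under Gaussian designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A list of variables reported by earlier studies can weaken the betamin condition needed for consistent variable selection. We ask how much of this gain survives when up to a known fraction $f$ of the current individuals took part in those studies. We consider linear regression with $p$ independent Gaussian covariates, $p^{\nu+o(1)}$ observations, at most $p^{\alpha+o(1)}$ active variables, and a list of expected size at most $p^\beta$ that contains them all, where $\alpha<\min(\beta,\nu)$ and $\beta<1$. We find the exact minimax betamin constant. The list improves it if and only if $f<1-\beta$. A small overlap raises the constant by order $f$ when the shared individuals are identified, and by order $\sqrt f$ when they are not. However, if the list comes from marginal screening and $\beta>\nu$, it can be used to trace the individuals that bias it, and the cost returns to order $f$. We also give an example where no fixed point of the empirical Bayes update of Rognon-Vael and Rossell is consistent, however large the betamin constant.
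\end{abstract}

\maketitle

\section{Introduction}

Data integration seeks to improve an analysis by using what other studies have found. Often their data are unavailable, and all that one has is a list of the variables that they reported. \citet{RR} use such a list to split the covariates into blocks, and learn a prior inclusion probability for each block by empirical Bayes. They prove consistent selection under betamin conditions that involve the size of each block in place of the total number of variables $p$, and their guarantees also cover uninformative blocks. \citet{RRZ} give related sufficient and necessary conditions for $L_0$ penalties.

These conditions treat the blocks as fixed, and hence as independent of the errors in the current study. We ask how far that assumption can be relaxed. It is natural when mice inform a study on humans. It is doubtful when a list is compiled from the literature on the same disease, since cohorts are reused and enlarged. Some inactive variables are then on the list because of the very errors that affect the current data.

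Two scenarios should be distinguished. In the first, one knows which individuals were shared. One can discard them, as in sample splitting \citep{WR}, or reuse them with a correction, as in two-stage association studies \citep{Skol} and data carving \citep{FST}. In the second, one only has a bound on their number. Corrections for overlap in genetics use the test statistics of the other study \citep{LS,BS,LeBlanc}, which a list does not provide. General bounds on the effect of data reuse are given by \citet{Dwork}, \citet{RZ} and \citet{Banerjee}. To our knowledge, the signal strength needed for consistent selection in the second scenario has not been determined.

We determine it exactly, to first order, for independent Gaussian covariates, polynomially related dimensions, and lists that contain all active variables. The answer depends on whether the list reveals who contributed to it. It is known in the privacy literature that summaries identify participants once there are many more summaries than participants \citep{Homer,Sankararaman}, and \citet{BU} showed that a list of top-ranked features can do so too. Here this leak benefits the analyst. We prove that a list polynomially shorter than the sample can hide the source of its bias, whereas for a polynomially longer list obtained by marginal screening the bias can be partly removed. If the list may depend on the shared data in an arbitrary way, the second possibility disappears.

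Section \ref{sec:framework} describes the model. Section \ref{sec:theory} gives the thresholds and their consequences for empirical Bayes. Section \ref{sec:procedures} presents procedures that attain them, and Section \ref{sec:examples} evaluates them in examples. Section \ref{sec:discussion} discusses limitations. All proofs follow the discussion.

\section{Framework}\label{sec:framework}

Let $y=X\theta+\varepsilon$, where the $n\times p$ matrix $X$ has independent $N(0,1)$ entries and $\varepsilon\sim N(0,\phi I)$ is independent of $X$. The variance $\phi$ is known, and we rescale so that $\phi=1$. We denote by $x_j$ the $j$th column of $X$ and by $S=\{j:\theta_j\ne0\}$ the true model, and we set $\Lambda=\sqrt{2\log p}$.

The analyst observes $(X,y)$ and a list $L\subseteq\{1,\ldots,p\}$. A non-random set of rows $O$, the \emph{overlap}, was available to the studies that produced $L$. Everything else available to them is collected in a random element $W$, independent of $(X,y)$. Limits are as $p\to\infty$. We use the following conditions.

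\begin{enumerate}
\item[\bf C1.] $n=p^{\nu+o(1)}$ and $1\le s=p^{\alpha+o(1)}$. The constants satisfy $0\le\alpha<\min(\beta,\nu)$, $\beta<1$ and $0<f<1$.
\item[\bf C2.] $|S|\le s$, and $|\theta_j|\ge a\Lambda/\sqrt n$ for all $j\in S$.
\item[\bf C3.] $|O|\le fn$, and $L$ is a function of $W$ and of the rows of $(X,y)$ in $O$. Further, $S\subseteq L$ and $E|L|\le p^\beta$.
\item[\bf C4.] Whether $j\in L$ depends only on $j$, $W$ and $(x_{ij},y_i)_{i\in O}$.
\end{enumerate}

C2 is the betamin condition, and we call $a$ its constant. In C3, the rule that produces the list is unknown and may depend on $\theta$. Requiring $S\subseteq L$ describes the most favourable case for data integration. We assume C4 only where stated, and we then call the list \emph{marginal}. For example, C4 holds if $L$ collects the variables whose marginal $p$-value fell below a fixed cutoff in at least one earlier study.

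We say that $a^*$ is the \emph{threshold} for a class of distributions if two statements hold. For $a>a^*$, some selector $\hat S$ has $\sup\Pr(\hat S\ne S)\to0$. For $a<a^*$, every selector has $\sup\Pr(\hat S\ne S)\to1$. The suprema are over the $\theta$, $O$ and list rules in the class. Selectors may use $a$ and the constants in C1.

Two benchmarks are familiar from the theory of exact recovery \citep{GJWY,BNST}. They are $1+\sqrt\alpha$ when there is no list, and $\sqrt\beta+\sqrt\alpha$ when an independent list reduces the problem to $p^\beta$ variables. Their difference is the gain from data integration.

\section{Theory for variable selection consistency}\label{sec:theory}

Theorem \ref{thm:main} gives the limits that apply to every method. Theorem \ref{thm:eb} compares empirical Bayes with those limits.

\subsection{Exact thresholds}

Define
\[
N_b=\{(u,v):u^2+v^2\le1,\ v^2\le b\},\qquad e=(\sqrt f,\sqrt{1-f}).
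\]
To interpret these, compute the $z$-statistic of a variable separately on the shared and on the remaining rows, and divide both by $\Lambda$. For an inactive variable the resulting point is asymptotically in the unit disc. If the variable is listed, the point is in $N_\beta$, because the list cannot favour large values of the second coordinate. The weakest active variables fill a disc of radius $\sqrt\alpha$ around $ae$. The statistic computed on all rows is the projection onto $e$.

Two quantities therefore arise. The first is the largest projection,
\[
\tau_f(b)=\max_{z\in N_b}e^Tz=
\begin{cases}
\sqrt{f(1-b)}+\sqrt{(1-f)b},& f<1-b,\\
1,& f\ge1-b.
\end{cases}
\]
The second is the signal at which the two sets separate in the plane,
\[
\lambda_f=\max\{a\ge0:\dist(ae,N_\beta)\le\sqrt\alpha\}.
\]
If $f\ge1-\beta$, the point of $N_\beta$ nearest to $\lambda_fe$ is $e$, and $\lambda_f=1+\sqrt\alpha$. Otherwise that point is on the flat edge of $N_\beta$ or at its corner $(\sqrt{1-\beta},\sqrt\beta)$, which gives respectively
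\[
\lambda_f=
\begin{cases}
(\sqrt\beta+\sqrt\alpha)/\sqrt{1-f},& \text{if } f(\sqrt\beta+\sqrt\alpha)^2\le(1-f)(1-\beta),\\
\tau_f(\beta)+\sqrt{\alpha-1+\tau_f(\beta)^2},&\text{otherwise}.
\end{cases}
\]
We always have $\lambda_f\le\tau_f(\beta)+\sqrt\alpha$. The inequality is strict for $f<1-\beta$, since the largest projection is then attained only at the corner, which is not a multiple of $e$.

\begin{theorem}\label{thm:main}
Under C1--C3, the threshold is
\begin{enumerate}
\item[(a)] $\lambda_f$, if $O$ is known, whether or not C4 is assumed;
\item[(b)] $\max\{\lambda_f,\ \tau_f(\min(\beta,\nu))+\sqrt\alpha\}$, if $O$ is unknown and C4 is assumed;
\item[(c)] $\tau_f(\beta)+\sqrt\alpha$, if $O$ is unknown and C4 is not assumed.
\end{enumerate}
\end{theorem}

All three thresholds tend to $\sqrt\beta+\sqrt\alpha$ as $f\to0$, and all three equal $1+\sqrt\alpha$ exactly when $f\ge1-\beta$. This is the limit to which independence can be relaxed. Beyond it, no method has a better worst-case constant than one that ignores the list, even though the list contains every active variable and excludes almost all others.

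Part (a) serves as a benchmark. For small $f$ it says that discarding the shared rows is optimal, at a cost of order $f$. In part (c) the cost is much larger, since
\[
\tau_f(\beta)=\sqrt\beta+\sqrt{f(1-\beta)}+O(f).
\]
Part (b) moves between the two according to the length of the list relative to $n$. If $\beta\le\nu$, it coincides with (c). If $\nu<\beta<1-f$, it is strictly smaller than (c). For fixed $\nu<\beta$ and small enough $f$ it coincides with (a), so that not knowing the shared individuals costs nothing.

\subsection{Consequences for empirical Bayes}

Consider the posterior of \citet{RR} with Zellner's unit information prior and two blocks, $L$ and its complement. Given prior inclusion probabilities $\omega=(\omega_1,\omega_2)$, a model $\gamma\subseteq\{1,\ldots,p\}$ with residual sum of squares $\RSS(\gamma)$ has
\begin{equation}\label{eq:post}
\pi(\gamma\mid y,\omega)\propto
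\exp\Big\{-\frac{n\RSS(\gamma)}{2(1+n)}-\kappa_1|\gamma\cap L|-\kappa_2|\gamma\setminus L|\Big\},
\end{equation}
where $\kappa_b=\frac12\log(1+n)+\log(1/\omega_b-1)$. The model space may be any collection of full-rank models that includes those of size at most $s+1$.

Let $\omega^+$ contain the average posterior inclusion probability in each block under $\omega$. The two-step procedure of \citet{RR} applies the update $\omega\mapsto\omega^+$ once, starting from $\omega_1=\omega_2=1/(p+1)$. Their stationarity equation for the marginal likelihood is $\omega^+=\omega$.

\begin{theorem}\label{thm:eb}
Assume C1 and fix $a>0$. Let $|S|=s$, $\theta_j=a\Lambda/\sqrt n$ for $j\in S$, $|O|=\lfloor fn\rfloor$, and
\[
L=S\cup\Big\{j:\ \sum_{i\in O}x_{ij}y_i\ge\Lambda\sqrt{1-\beta}\,\Big(\sum_{i\in O}y_i^2\Big)^{1/2}\Big\}.
\]
Then C2--C4 hold for large $p$, and the following limits hold in probability.
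\begin{enumerate}
\item[(i)] If $a<\tau_f(\beta)+\sqrt\alpha$, then $\sup_\omega\pi(S\mid y,\omega)\to0$.
\item[(ii)] If $\tau_f(\beta)^2>\beta-\alpha+\nu/2$, then, whatever the value of $a$,
\[
\sup_\omega\ \min\{\pi(S\mid y,\omega),\ \pi(S\mid y,\omega^+)\}\to0.
\]
\end{enumerate}
\end{theorem}

By (i), when $\nu<\beta<1-f$ no choice of $\omega$ attains the threshold in Theorem \ref{thm:main}(b), even if an oracle makes it after seeing the data. Under the condition in (ii), every fixed point of the update is inconsistent. Also, whenever the first step of the two-step procedure is consistent, the second is not. The first step ignores the list, so using the list is then harmful. This does not contradict the results of \citet{RR}, which concern fixed blocks.

\section{Computational framework}\label{sec:procedures}

The three procedures share a pilot step that removes large effects. It follows the sample-splitting and debiasing strategy of \citet{NT}. Let $n_0=\lfloor n/\log p\rfloor$. Compute a Lasso estimate $\theta^{(1)}$ on the first $n_0$ rows, with penalty a large multiple of $\sqrt{\log p/n_0}$. On the next $n_0$ rows compute $\theta^{(1)}+X^T(y-X\theta^{(1)})/n_0$, and set to zero its entries of absolute value below $\log p/\sqrt{n_0}$. Call the result $\tilde\theta$ and its support $S_0$. The variables in $S_0$ are always selected.

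Let $I$ be the set of remaining rows, and let $r=y-X\tilde\theta$ on those rows. For $R\subseteq I$, let $r_R$ be $r$ with its entries outside $R$ set to zero. For $j\notin S_0$ define
\begin{equation}\label{eq:stats}
\mu(R)=\frac{\|r_R\|^2}{\|r\|^2},\qquad
T_j(R)=\frac{x_j^Tr_R}{\Lambda\|r_R\|},\qquad
V_j(R)=\big(T_j(I\setminus R),\,T_j(R)\big),
\end{equation}
with $T_j(\emptyset)=0$ and $T_j=T_j(I)$. Below, $\delta>0$ is a small constant.

\subsection{Known overlap}\label{ssec:known}

Replace $O$ by a fixed subset of $I$ of size $\lfloor fn\rfloor$ that contains $O\cap I$. Select $j\in L\setminus S_0$ if $\dist(V_j(I\setminus O),N_\beta)>\delta$.

\subsection{Unknown overlap}\label{ssec:gap}

One could select the listed variables with $|T_j|>\tau_f(\beta)+\delta$. The following rule has the advantage of adapting when the bound $f$ is pessimistic. Let $t_k=\sqrt f+k\delta$. Find the smallest $k\ge1$ such that no $j\in L\setminus S_0$ has $|T_j|\in[t_k,t_{k+1})$, and select the listed variables with $|T_j|\ge t_k$.

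\begin{proposition}\label{prop:gap}
Under C1--C3, for any $a\ge0$, the probability that this rule selects an inactive variable tends to zero uniformly. If also $|O|\le f_0n$ for a constant $f_0\in(0,f]$, and
\[
a>\max\{\sqrt f,\tau_{f_0}(\beta)\}+\sqrt\alpha+2\delta,
\]
then $\Pr(\hat S\ne S)\to0$ uniformly.
\end{proposition}

Since $\tau_f(\beta)\ge\sqrt f$, taking $f_0=f$ attains the threshold in Theorem \ref{thm:main}(c), in polynomial time. Taking $f_0$ small shows that, for $f\le\beta$, the same rule attains $\sqrt\beta+\sqrt\alpha$ when the list is in fact independent.

\subsection{Tracing with long marginal lists}\label{ssec:trace}

Suppose that $\beta>\nu$. Split the variables outside $S_0$ into $J_1$ and $J_2$ by independent fair coins. Call a set of rows $F\subseteq I$ \emph{clean} if, for every non-empty $R\subseteq F$ and every $t\ge0$,
\begin{equation}\label{eq:clean}
\#\{j\in L\cap J_1:|T_j(R)|\ge t\}\le(p^{\beta-t^2}+n)\log^2p.
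\end{equation}
In words, on no subset of $F$ do the listed variables show many more large statistics than an independent list would. Let $\hat F$ be a clean set with $\mu(\hat F)$ closest to $1-f$. Select $j\in L\cap J_2$ if
\begin{equation}\label{eq:rule}
|T_j|>\tau_f(\nu)+\delta\qquad\text{and}\qquad \dist(V_j(\hat F),N_\beta)>\delta.
\end{equation}
Treat $J_1$ by exchanging the roles of the two halves.

Searching for any large subset whose subsets all behave well is an idea from robust estimation \citep{SCV}. The set $\hat F$ may contain shared rows. The proof shows that the bias left in those rows can matter for only about $n$ listed variables, and these are rejected by the first test in \eqref{eq:rule}. Finding $\hat F$ by enumeration takes exponential time.

\section{Examples}\label{sec:examples}

Table \ref{tab} evaluates the squared thresholds, which are proportional to the required $n\min_{j\in S}\theta_j^2$, for $\alpha=0$ and $\beta=1/2$. The value is $0.5$ with an independent list and $1$ with no list. An identified overlap of 10\% removes about a ninth of the gain. If the same overlap is not identified, it removes 60\%, unless the list is marginal and long enough for tracing.

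\begin{table}[h]
\centering
\begin{tabular}{l|ccccc}
\hline
$f$ & 0.01 & 0.05 & 0.10 & 0.25 & 0.50\\
\hline
Known overlap & 0.505 & 0.526 & 0.556 & 0.667 & 1\\
Unknown, marginal list, $\nu=1/4$ & 0.505 & 0.526 & 0.560 & 0.750 & 1\\
Unknown, marginal list, $\nu\ge1/2$ & 0.599 & 0.718 & 0.800 & 0.933 & 1\\
Unknown, arbitrary list & 0.599 & 0.718 & 0.800 & 0.933 & 1\\
\hline
\end{tabular}
\caption{Squared thresholds from Theorem \ref{thm:main} for $\alpha=0$, $\beta=1/2$}
\label{tab}
\end{table}

The overlap needed in Theorem \ref{thm:eb}(ii) can be very small. Take $\beta=\nu=1/2$ and $\alpha=1/5$, so that the sparsity condition $s=o(\sqrt n)$ of \citet{RR} holds. For $f\le1/2$ the condition in (ii) reads $\sqrt{f(1-f)}>1/20$. It is met when 0.3\% of the individuals are shared.

\section{Discussion}\label{sec:discussion}

In our setting, a list that is merely uninformative does little harm, but one that shares errors with the current data can lose all its value. The results suggest that reporting which cohorts contributed to a list matters most when the list is shorter than the sample. They also show that a minimax analysis may need the individual observations, to decide which rows to trust, and not just block-dependent penalties.

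The theory has several restrictions. It assumes independent Gaussian covariates, a known error variance and a known bound on the overlap. The thresholds are worst-case and first-order, so convergence to them may be slow. The lower bounds in Theorem \ref{thm:main}(a) and (b) use ordinary screening on a sub-cohort, but the one in (c), which is needed only for $\beta>\nu$, uses a deliberately misleading list. We do not know whether the threshold in (b) can be attained in polynomial time when $\nu<\beta<1-f$. Nor do we claim that the term $\sqrt f$ in Proposition \ref{prop:gap} is optimal.

\section*{Supplementary material}

The remaining sections contain the proofs. Random $o(1)$ terms tend to zero in probability, and ``with high probability'' means with probability tending to one. Upper bounds are proved along an arbitrary sequence of distributions in the class, which gives uniformity. We repeatedly use that, for $Z$ standard normal in one or two dimensions,
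\begin{equation}\label{eq:tail}
\Pr(\|Z\|\ge\Lambda t)\le p^{-t^2},
\end{equation}
and that for disjoint sets of rows $R$ and $R'$,
\begin{equation}\label{eq:add}
\sqrt{\mu(R\cup R')}\,T_j(R\cup R')=\sqrt{\mu(R)}\,T_j(R)+\sqrt{\mu(R')}\,T_j(R').
\end{equation}

\section{Proofs of the upper bounds}

\subsection{Auxiliary results}

For a standard Gaussian design with $s\log p=o(n_0)$, the Lasso satisfies $\|\theta^{(1)}-\theta\|=O(\sqrt{s\log p/n_0})$ with high probability, uniformly over $s$-sparse $\theta$ \citep{BRT,RWY}. Given such a $\theta^{(1)}$, the error of each debiased coordinate is an average of $n_0$ independent centred variables with bounded sub-exponential norm. By Bernstein's inequality, all these errors are $O(\sqrt{\log p/n_0})$ with high probability. After thresholding, we thus have
\[
S_0\subseteq S,\qquad \|\tilde\theta-\theta\|\le2\sqrt{s/n_0}\,\log p\to0.
\]
We condition on $W$ and on pilot rows for which this holds, and restrict all vectors to $I$. Enlarging $O$ preserves the stated dependence of $L$ on the data, so we may take $O\subseteq I$ and $|O|=\lfloor fn\rfloor$. The entries of $r$ are independent $N(0,1+o(1))$, and hence $\|r\|^2/n\to1$ and $\mu(O)\to f$. By Markov's inequality, $|L|\le p^\beta\log p$ with high probability.

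Let $J$ be a fixed set of variables disjoint from $S_0$. Let $\mathcal G_J$ be generated by $y$ and the columns outside $J$. Let $\mathcal H_J$ be generated by $\mathcal G_J$, the active columns and the rows in $O$. Then $r$ is $\mathcal G_J$-measurable and $L$ is $\mathcal H_J$-measurable. Given $\mathcal H_J$, the entries $x_{ij}$ with $i\notin O$ and $j\in J\setminus S$ are independent $N(0,1)$.

\begin{lemma}\label{lem:cloud}
Let $F\subseteq I$ be $\mathcal G_J$-measurable with $\mu(F)\to1-f$. Then $\|V_j(F)\|\le1+o(1)$ uniformly over $j\in J\setminus S$. Uniformly over $j\in J\cap S$,
\[
|T_j|\ge a-\sqrt\alpha-o(1),\qquad
\dist(V_j(F),N_\beta)\ge\dist(ae,N_\beta)-\sqrt\alpha-o(1).
\]
\end{lemma}

\begin{proof}
The vector $r'=\varepsilon+\sum_{j\in J}\theta_jx_j$ is $\mathcal G_J$-measurable. Its entries have variance $\sigma^2=1+\sum_{j\in J}\theta_j^2\to1$, because $\tilde\theta$ vanishes on $J$. Also $r-r'=\sum_{j\notin J}(\theta_j-\tilde\theta_j)x_j$ has norm $o(\sqrt n)$. For $j\in J$,
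\[
x_j\mid\mathcal G_J\sim N\big(\theta_jr'/\sigma^2,\ (1-\theta_j^2/\sigma^2)\,\mathrm{Id}\big).
\]
Hence $V_j(F)=a_je'+Z_j/\Lambda$, where $a_j=\theta_j\sqrt n/\Lambda$, the vector $e'=e+o(1)$ does not depend on $j$, and $Z_j$ has conditionally independent centred normal coordinates of variance at most one. By \eqref{eq:tail} and a union bound, $\|Z_j\|/\Lambda$ is at most $1+o(1)$ over inactive $j$, and at most $\sqrt\alpha+o(1)$ over active $j$.

The bound on $T_j$ now follows from \eqref{eq:add}. Since $N_\beta$ is convex and symmetric, $\dist(a_je',N_\beta)\ge\dist(ae',N_\beta)$ whenever $|a_j|\ge a$. This gives the last bound.
\end{proof}

\begin{lemma}\label{lem:fresh}
Let $b>0$, and let $A\subseteq J\setminus S$ be $\mathcal H_J$-measurable with $|A|\le p^{b+o(1)}$. Uniformly over $j\in A$, we have $\dist(V_j(I\setminus O),N_b)=o(1)$ and $|T_j|\le\tau_f(b)+o(1)$.
\end{lemma}

\begin{proof}
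Given $\mathcal H_J$, each $\Lambda T_j(I\setminus O)$ with $j\in A$ is standard normal. Thus $\max_{j\in A}|T_j(I\setminus O)|\le\sqrt b+o(1)$. Lemma \ref{lem:cloud} gives $\|V_j(I\setminus O)\|\le1+o(1)$. This proves the first claim, and \eqref{eq:add} gives the second.
\end{proof}

\subsection{Upper bound in Theorem \ref{thm:main}(a)}

Apply both lemmas with $J$ the complement of $S_0$, $F=I\setminus O$ and $A=L\setminus S$. If $a>\lambda_f$, the rule in Section \ref{ssec:known} is consistent for any $0<\delta<\dist(ae,N_\beta)-\sqrt\alpha$. \qed

\subsection{Proof of Proposition \ref{prop:gap} and of the upper bound in Theorem \ref{thm:main}(c)}

Let $J$ be the complement of $S_0$. Given $\mathcal H_J$, the $T_j$ with $j\in L\setminus S$ are independent normals with variance at most $\Lambda^{-2}$ and means $\sqrt{\mu(O)}\,T_j(O)$. By Lemma \ref{lem:cloud}, with high probability all these means are at most $t_1$ in absolute value.

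Let $M_k$ be the conditional expected number of $j\in L\setminus S$ with $|T_j|\ge t_k$. The normal upper tail satisfies $\bar\Phi(z+h)\le\exp(-h^2/2)\bar\Phi(z)$ for $z,h\ge0$, so $M_{k+1}\le p^{-\delta^2}M_k$ for $k\ge1$. If $M_k\ge\log p$, the interval $[t_k,t_{k+1})$ is empty with probability at most $\exp\{-(M_k-M_{k+1})\}\to0$. If $M_k<\log p$, some listed inactive variable reaches $t_{k+1}$ with probability at most $p^{-\delta^2}\log p\to0$. In both cases, the probability that the interval is empty and a listed inactive variable lies above it tends to zero. Only boundedly many $k$ matter, as inactive variables have $|T_j|\le1+o(1)$. This proves the first claim.

For the second, apply the lemmas with $f_0$ in place of $f$. Listed inactive variables have $|T_j|\le\tau_{f_0}(\beta)+o(1)$, and active ones outside $S_0$ have $|T_j|\ge a-\sqrt\alpha-o(1)$. The first $k\ge1$ with $t_k>\tau_{f_0}(\beta)$ has $t_{k+1}<a-\sqrt\alpha$. Its interval is empty with high probability, so the rule stops no later than $k$ and selects every active variable. \qed

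\subsection{Upper bound in Theorem \ref{thm:main}(b)}

If $\beta\le\nu$, use part (c). Suppose that $\beta>\nu$, and take
\[
0<\delta<\min\{a-\sqrt\alpha-\tau_f(\nu),\ \dist(ae,N_\beta)-\sqrt\alpha\}.
\]
We show in four steps that \eqref{eq:rule} makes no error in $J_2$. The other half is symmetric.

\emph{Step 1: $I\setminus O$ is clean with high probability.} Condition on the coins and on $\mathcal H_{J_1}$, with $|L|\le p^\beta\log p$. For fixed $R\subseteq I\setminus O$ and $t$, the number of inactive variables counted in \eqref{eq:clean} is binomial with mean at most $m=p^{\beta-t^2}\log p$. Its exponential moment is at most $\exp(2m)$, so it exceeds $2m+n$ with probability at most $\exp(-n)$.

Take a union bound over the at most $2^n$ sets $R$ and over $t^2\in\{k/\log p:0\le k\le\lceil\log p\rceil\}$. Rounding $t^2\le1$ down to this grid multiplies $m$ by less than 3, and for $t^2>1$ we use the bound at $t=1$, where $m\to0$. The active variables add at most $s\le n$ to the count. This proves \eqref{eq:clean} for $F=I\setminus O$. By the choice of $\hat F$, it follows that $\mu(\hat F)\to1-f$.

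\emph{Step 2: the counts transfer to the whole list.} Condition on the data and the list, but not on the coins. There are at most $2^np$ non-empty sets of the form $\{j\in L\setminus S_0:|T_j(R)|\ge t\}$. If one has size at least $16n$, then by Hoeffding's inequality the probability that less than a quarter of it falls in $J_1$ is at most $\exp(-2n)$. Hence, with high probability, for all non-empty $R\subseteq\hat F$ and all $t\ge0$,
\begin{equation}\label{eq:transfer}
\#\{j\in L\setminus S_0:|T_j(R)|\ge t\}\le4(p^{\beta-t^2}+n)\log^2p.
\end{equation}

\emph{Step 3: active variables.} From now on, condition on the coins. By C4, $L\cap J_1$ is $\mathcal G_{J_2}$-measurable, and therefore so is $\hat F$. This is the only use of C4. Lemma \ref{lem:cloud} shows that every active $j\in J_2$ passes both tests in \eqref{eq:rule}. It also gives $\|V_j(\hat F)\|\le1+o(1)$ for all inactive $j\in J_2$.

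\emph{Step 4: inactive variables.} For $j\in(L\cap J_2)\setminus S$, let
\[
u_j=T_j(\hat F\cap O),\qquad v_j=T_j(\hat F\setminus O).
\]
Given $\mathcal H_{J_2}$, the $u_j$ are fixed and each $\Lambda v_j$ is standard normal or zero. Let $A$ contain the variables with $u_j^2\ge\beta-\nu$. Applying \eqref{eq:transfer} to $R=\hat F\cap O$ gives $|A|\le p^{\nu+o(1)}$. By Lemma \ref{lem:fresh}, all variables in $A$ fail the first test in \eqref{eq:rule}.

Group the others by $k=\lfloor u_j^2\log p\rfloor$. There are $O(\log p)$ groups. By \eqref{eq:transfer}, or by the bound on $|L|$ if $\hat F\cap O$ is empty, group $k$ has at most $p^{\beta+o(1)}\exp(-k)$ members. For fixed $\eta>0$, each member has $u_j^2+v_j^2>\beta+\eta$ with conditional probability at most $p^{-\beta-\eta}\exp(k+1)$. A union bound, \eqref{eq:add} and the Cauchy--Schwarz inequality give, uniformly over these variables,
\[
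T_j(\hat F)^2\le u_j^2+v_j^2\le\beta+o(1).
\]
Together with Step 3, this gives $\dist(V_j(\hat F),N_\beta)=o(1)$. So they all fail the second test. \qed

\section{Proofs of the lower bounds}\label{sec:lower}

In this section and the next there is no pilot step. We use \eqref{eq:stats} with $r=y$ and $I=\{1,\ldots,n\}$, and all active coefficients equal $\vartheta=a\Lambda/\sqrt n$. Note that $s\vartheta^2\to0$.

\subsection{Auxiliary result}

\begin{lemma}\label{lem:weak}
Let $|S|=s$. Uniformly over $j\in S$,
\[
T_j=a+\frac{x_j^T\varepsilon}{\Lambda\|\varepsilon\|}+o(1),
\]
and $\min_{j\in S}T_j\to a-\sqrt\alpha$. If $O$ is fixed with $|O|=\lfloor fn\rfloor$, and $z$ is a fixed point with $\|z-ae\|\le\sqrt\alpha$, then $\min_{j\in S}\|V_j(I\setminus O)-z\|\to0$.
\end{lemma}

\begin{proof}
Let $R$ be fixed with $|R|/n\to c>0$. Write
\[
x_j^Ty_R=\vartheta\sum_{i\in R}x_{ij}^2+x_j^T\varepsilon_R+\vartheta\sum_{i\in R}x_{ij}\sum_{l\in S\setminus\{j\}}x_{il}.
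\]
Given $x_j$, the last term is centred normal with variance at most $s\vartheta^2\|x_j\|^2$, so it is $o(\Lambda\sqrt n)$ uniformly in $j$. The quantities $\sum_{i\in R}x_{ij}^2$, $\|y_R\|^2$ and $\|\varepsilon_R\|^2$ are uniformly $cn(1+o(1))$. Hence
\[
T_j(R)=a\sqrt c+\frac{x_j^T\varepsilon_R}{\Lambda\|\varepsilon_R\|}+o(1).
\]
Given $\varepsilon$, the middle terms are $N(0,\Lambda^{-2})$, independently over $j$ and over disjoint sets $R$. The first two claims follow by taking $R=I$.

The last claim is immediate if $\alpha=0$. If $\alpha>0$, a $N(0,\Lambda^{-2}\mathrm{Id})$ vector falls in a given open disc around $z-ae$ with probability at least $p^{-\alpha+\eta}$, for some $\eta>0$ and all large $p$. Thus one of $s$ independent copies does so with high probability.
\end{proof}

\subsection{A common construction}

The class grows as $a$ decreases, so we may take $a$ as close to the claimed threshold as we wish. In each case below we choose constants $u,v>0$ and $b$ with
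\begin{equation}\label{eq:b}
v^2<b<\min(\beta,1-u^2),
\end{equation}
and a set of rows $Q\subseteq O$ that does not depend on the inactive columns. Draw $S$ uniformly among sets of size $s$ with probability $1-1/\log p$, and among sets of size $s-1$ otherwise. Let $C_j$ be independent Bernoulli variables with mean $q=p^{b+u^2-1}<1$, and set
\[
L=S\cup\{j\notin S:\ T_j(Q)\ge u,\ C_j=1\}.
\]
By \eqref{eq:tail}, $E|L|\le s+p^b\le p^\beta$ for large $p$. If $Q=O$, the list is marginal.

Under this mixture, the posterior mode of $S$ maximizes the probability of correct selection. It therefore suffices to show that, given $|S|=s$, with high probability some $S\setminus\{j\}$ has larger posterior probability than $S$. The posterior odds of $S\setminus\{j\}$ against $S$ are
\[
p^{1-\alpha+o(1)}\times\exp\big(-\vartheta x_j^T\varepsilon-\vartheta^2\|x_j\|^2/2\big)\times qB_j.
\]
The first factor is the prior odds, and the second is the likelihood ratio for $y$ given $X$. The third accounts for $j$ being listed although inactive, and $B_j$ is specified in each case. By Lemma \ref{lem:weak} the second factor is $p^{(T_j-a)^2-T_j^2+o(1)}$. The logarithm of the odds in base $p$ is thus
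\begin{equation}\label{eq:odds}
(T_j-a)^2-T_j^2-\alpha+b+u^2+\log_pB_j+o(1).
\end{equation}

\subsection{Known overlap}

Let $Q=O$ be fixed, of size $\lfloor fn\rfloor$. Then $B_j=1\{T_j(O)\ge u\}$. The point $z^*\in N_\beta$ nearest to $\lambda_fe$ has positive coordinates. For $a$ slightly below $\lambda_f$, put $(u_0,v)=z^*-(\lambda_f-a)e$. This point has positive coordinates, satisfies $u_0^2+v^2<1$ and $v^2<\beta$, and is at distance $\sqrt\alpha$ from $ae$.

Choose $b$ between $v^2$ and $\min(\beta,1-u_0^2)$, and then $u\in(0,u_0)$ with $u_0^2-u^2<b-v^2$. By Lemma \ref{lem:weak}, some $j\in S$ has $V_j(I\setminus O)=(u_0,v)+o(1)$. For this $j$, with high probability $B_j=1$, and
\[
(T_j-a)^2-T_j^2\to\|(u_0,v)-ae\|^2-u_0^2-v^2=\alpha-u_0^2-v^2.
\]
Hence \eqref{eq:odds} tends to $b-v^2+u^2-u_0^2>0$. This proves the lower bound in (a), and the bound $\lambda_f$ in (b). \qed

\subsection{Unknown overlap: choice of constants}

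Let $b_0=\min(\beta,\nu)$ for part (b) and $b_0=\beta$ for part (c), and let $\sqrt\alpha<a<\tau_f(b_0)+\sqrt\alpha$. We use a random $O$ that, for an arbitrary constant $\bar f>f$, has $|O|\le\bar fn$ with high probability. This proves that the threshold for the overlap bound $\bar f$ is at least $\tau_f(b_0)+\sqrt\alpha$. Letting $f$ increase to $\bar f$ gives the stated result, by continuity.

Let $(u,v)$ be the maximizer of $e^Tz$ over $N_{b_0}$, multiplied by $(a-\sqrt\alpha)/\tau_f(b_0)<1$. Choose $b<b_0$ satisfying \eqref{eq:b}. Define
\[
t=\sqrt f\,u+\sqrt{1-f}\,v=a-\sqrt\alpha,\qquad d=\sqrt{1-f}\,u-\sqrt f\,v\ge0.
\]
Then $t^2+d^2=u^2+v^2$ and $u=\sqrt f\,t+\sqrt{1-f}\,d$. Let $j$ minimize $T_j$ over $S$, so that $T_j\to t$. For this $j$, \eqref{eq:odds} equals $b-v^2+d^2+\log_pB_j+o(1)$. Since $b>v^2$, it remains to show that, for every fixed $\eta>0$, with high probability
\begin{equation}\label{eq:goal}
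B_j\ge p^{-(d+\eta)^2-o(1)}.
\end{equation}

\subsection{Marginal lists}

Include each row in $O$ independently with probability $f$, and let $Q=O$. Then
\[
B_j=\Pr\{T_j(O')\ge u\mid X,y,L,S\},
\]
where $O'$ is drawn from the conditional law of $O$ given $(X,y,L,S)$. That law depends on $X$ only through the inactive columns.

We first show that the list reveals little about $O$, by a description length argument as in \citet{Dwork}. With high probability $|L\setminus S|\le m=\lceil p^b\log p\rceil$. There are at most $(p+1)^m$ such lists, so with high probability the observed one has probability at least $(p+1)^{-2m}$ given $(X,y,S)$. Since $O$ is independent of $(X,y,S)$, Bayes' formula then bounds the density of the law of $O'$, relative to the prior, by
\[
(p+1)^{2m}=\exp(p^{b+o(1)}).
\]

With high probability $\max_iy_i^2/\|y\|^2\le3\log n/n$. For two independent draws $O_1,O_2$ from the prior, Hoeffding's inequality then shows that
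\begin{equation}\label{eq:typical}
|\mu(O_1)-f|\le1/\log n,\qquad|\mu(O_1\cap O_2)-f^2|\le1/\log n,
\end{equation}
except with probability at most $\exp(-p^{\nu-o(1)})$. Now draw $M=\lceil p^{(d+\eta)^2}\rceil$ conditionally independent copies $O_1,\ldots,O_M$ of $O'$. As $b<\nu$, the density bound and a union bound show that \eqref{eq:typical} holds for all pairs of distinct copies with high probability. Write
\[
\frac{y_{O_k}}{\|y_{O_k}\|}=\sqrt{\mu(O_k)}\,\frac y{\|y\|}+\sqrt{1-\mu(O_k)}\,w_k,
\]
where $w_k$ is a unit vector orthogonal to $y$. The inner product of the left-hand sides for $k\ne l$ is $\mu(O_k\cap O_l)/\sqrt{\mu(O_k)\mu(O_l)}=f+o(1)$. Hence $\max_{k\ne l}|w_k^Tw_l|\to0$.

Given $(S,y)$, the rows of the matrix of active columns are independent Gaussian vectors, with a common covariance and means proportional to $y_i$. The projections of those columns orthogonally to $y$ are therefore centred and independent of $(T_l)_{l\in S}$, and thus of the index $j$. They are also conditionally independent of the inactive columns, $L$ and the copies $O_k$. Given all these quantities, the variables $x_j^Tw_k$ are centred and jointly normal, with variance $1-o(1)$ and correlations $o(1)$. Slepian's inequality, comparing them with equicorrelated normals, gives
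\[
\max_kx_j^Tw_k\ge(1-o(1))\sqrt{2\log M}=(d+\eta-o(1))\Lambda.
\]
So, with high probability, some copy satisfies
\[
T_j(O_k)\ge\sqrt f\,t+\sqrt{1-f}\,(d+\eta)-o(1)>u.
\]
Given $(X,y,L,S)$, this event has probability at most $MB_j$. It follows that $B_j\ge1/(M\log p)$ with high probability. This is \eqref{eq:goal}, and it completes part (b). \qed

\subsection{Arbitrary lists}

Here the list may reveal $Q$. We choose $Q$ so that active variables look as though they had been selected on those rows by chance.

Fix $f<f_1<\bar f$, and include each row in $O$ independently with probability $f_1$. Set $h=(d+\eta)\Lambda\sqrt{f(1-f)/n}$ and
\[
\rho_i(S)=f+hy_i\sum_{l\in S}x_{il},\quad\text{truncated to }[f/2,f_1].
\]
Put each $i\in O$ in $Q$ independently with probability $\rho_i(S)/f_1$. This uses only the shared rows, $S$ and independent randomness, as C3 requires. Given $(X,y,S)$, rows belong to $Q$ independently with probabilities $\rho_i(S)$. Call this law $P_S$. We reveal $Q$ to the analyst, which can only help. Then
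\[
B_j=1\{T_j(Q)\ge u\}\ P_{S\setminus\{j\}}(Q)/P_S(Q).
\]

Gaussian tail bounds show that all $\rho_i(S)$ and $\rho_i(S\setminus\{l\})$, $l\in S$, are within $O(\sqrt{s\log^3p/n})=o(1)$ of $f$. In particular, with high probability the truncation has no effect. Further, uniformly over $l\in S$,
\begin{equation}\label{eq:lln}
\frac1n\sum_iy_i^2x_{il}^2\to1,\qquad \frac1n\sum_iy_i^2x_{il}\sum_{k\in S}x_{ik}\to1.
\end{equation}
Indeed, both averages have mean $1+O(s\vartheta^2)$ and variance $O(s/n)$, which is polynomially small in $p$. They are polynomials of degree four in Gaussian variables, so their centred moments of any fixed order are bounded by a constant times the corresponding power of the standard deviation. Markov's inequality and a union bound give \eqref{eq:lln}.

Condition on $(X,y,S)$, which fixes $j$. By \eqref{eq:lln}, $x_j^Ty_Q$ has variance $O(n)$ and mean
\[
fx_j^Ty+hn(1+o(1))=\Lambda\sqrt n\,\big\{ft+(d+\eta)\sqrt{f(1-f)}+o(1)\big\}.
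\]
Also $\|y_Q\|^2=fn(1+o(1))$. Therefore $T_j(Q)\to\sqrt f\,t+\sqrt{1-f}\,(d+\eta)>u$.

Finally, $\log\{P_{S\setminus\{j\}}(Q)/P_S(Q)\}$ is a sum of independent Bernoulli log-likelihood ratios. Their parameters are $f+o(1)$ and differ by $hy_ix_{ij}$. The sum has variance $O(\log p)$ and mean
\[
-(1+o(1))\,\frac{h^2\sum_iy_i^2x_{ij}^2}{2f(1-f)}=-(1+o(1))(d+\eta)^2\log p.
\]
Chebyshev's inequality gives \eqref{eq:goal}. This completes part (c), and the proof of Theorem \ref{thm:main}. \qed

\section{Proof of Theorem \ref{thm:eb}}

The list is marginal, and $E|L|\le s+p^\beta/2\le p^\beta$ for large $p$. Let $(u,v)$ maximize $e^Tz$ over $N_\beta$, so that $u\ge\sqrt{1-\beta}$, $v>0$ and $u^2+v^2=1$. Given $y$, the vectors $\Lambda V_l(I\setminus O)$, $l\notin S$, are independent standard normals. For small $\eta>0$, the number of them with $T_l(O)\ge u$ and $T_l(I\setminus O)\ge v-\eta$ is binomial with mean $p^{v^2-(v-\eta)^2+o(1)}\to\infty$. Hence some $l\in L\setminus S$ has $T_l\ge\tau_f(\beta)-o(1)$.

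Let $H_\gamma$ be the projection onto the columns in $\gamma$, where $\gamma$ is $S$ or $S\setminus\{j\}$ for some $j\in S$. We have $\|H_\gamma y\|\le\|X\theta\|+\|H_S\varepsilon\|=o(\sqrt n)$. The inactive columns are independent of $H_\gamma y$. By a union bound, their inner products with $H_\gamma y$ are $o(\Lambda\sqrt n)$, uniformly over these columns and models. Consequently
\begin{equation}\label{eq:gain}
\RSS(\gamma)-\RSS(\gamma\cup\{l\})\ge\frac{\{x_l^T(y-H_\gamma y)\}^2}{\|x_l\|^2}\ge\Lambda^2\{\tau_f(\beta)^2-o(1)\}.
\end{equation}

For (i), let $\tilde x_j=x_j-H_{S\setminus\{j\}}x_j$. Uniformly over $j\in S$, we have $\|\tilde x_j\|^2=n(1+o(1))$, since it is $\chi^2_{n-s+1}$. Also $x_j^TH_{S\setminus\{j\}}\varepsilon=o(\Lambda\sqrt n)$ uniformly, since $x_j$ is independent of $H_{S\setminus\{j\}}\varepsilon$. By Lemma \ref{lem:weak},
\[
\RSS(S\setminus\{j\})-\RSS(S)=\frac{(\vartheta\|\tilde x_j\|^2+\tilde x_j^T\varepsilon)^2}{\|\tilde x_j\|^2}=\Lambda^2\{T_j^2+o(1)\}.
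\]
The same lemma provides $j\in S$ with $T_j\to\max(a-\sqrt\alpha,0)<\tau_f(\beta)$. Replacing $j$ by $l$ leaves the number of variables in each block unchanged. By \eqref{eq:post} and \eqref{eq:gain}, it multiplies the posterior probability by a factor that tends to infinity and does not depend on $\omega$. This proves (i).

For (ii), with high probability $|L|\le p^\beta\log p$. On this event, any $\omega$ with $\pi(S\mid y,\omega)\ge1/\log p$ has
\[
\omega_1^+\ge\frac{s\,\pi(S\mid y,\omega)}{|L|}\ge p^{\alpha-\beta-o(1)}.
\]
The penalty $\kappa_1$ under $\omega^+$ is then at most $(\beta-\alpha+\nu/2+o(1))\log p$. By \eqref{eq:post} and \eqref{eq:gain} with $\gamma=S$, comparing $S$ with $S\cup\{l\}$ gives
\[
\pi(S\mid y,\omega^+)\le p^{\beta-\alpha+\nu/2-\tau_f(\beta)^2+o(1)}\to0,
\]
uniformly over such $\omega$. For every other $\omega$, $\pi(S\mid y,\omega)<1/\log p$. \qed

\end{document}
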